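# Truthful Fair Division beyond Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Can indivisible items be divided fairly and truthfully, without money, when agents have arbitrary preferences over bundles? We consider $n$ agents and $m$ items, with $n$ dividing $m$. We assume that valuations are independent across agents and that their distributions are invariant under renaming the items.

Our main result is a randomized, prior-independent mechanism that allocates every item, is exactly Bayesian incentive compatible (BIC), and is envy-free with probability $1-O(n^2(\log_n m)^2/m)$. Valuations may be arbitrary set functions. The mechanism is thus envy-free with high probability whenever $m=\omega(n^2)$, and this threshold is optimal even without incentive constraints. Previously, the mere existence of an envy-free allocation was known only for $m=\omega(n^{360})$. The mechanism is not computationally efficient.

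We then turn to welfare. When all valuations are random renamings of one known monotone subadditive function and $m=\omega(n^2\log^2 m)$, we obtain BIC, envy-freeness with high probability, and a constant approximation to the optimal welfare. Finally, we show that for two submodular agents, a deterministic dominant-strategy mechanism that allocates every item may be unable to achieve envy-freeness with probability above $1/2$.

## 1 Introduction

A good rule for dividing indivisible items should be fair, efficient, and safe to use with strategic participants. In the worst case these goals conflict. Already for two additive agents, no deterministic truthful mechanism that allocates every item guarantees envy-freeness up to one good [Amanatidis et al., 2017].

Random instances are more forgiving. Halpern, Psomas, and Zhang [2026] show that when item values are i.i.d., truthful mechanisms can be envy-free with high probability while obtaining a large share of the optimal welfare. Their mechanisms and proofs work one item at a time, and so depend on additivity. They leave open how to incorporate incentives when items can be substitutes or complements.

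Without additivity, even the existence of a fair allocation is difficult. Benadè et al. [2024] proposed a model in which each agent has an arbitrary valuation and the items are then renamed at random, independently for each agent. They showed that envy-free allocations can fail to exist with constant probability when $m=O(n^2)$. Manurangsi [2026] recently proved that they exist with high probability when $n$ divides $m$ and $m=\omega(n^{360})$.

This leaves two questions. How many items does envy-freeness require? And can it still be achieved when agents may misreport any part of an exponentially large valuation? We show that the threshold is $n^2$, and that Bayesian incentive compatibility does not raise it.

### 1.1 Our Contribution

Throughout, $n$ divides $m$, and priors are independent and *neutral*, meaning invariant under renaming the items. This covers the i.i.d. additive model and the random renaming model.

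We start with dominant strategies. For two additive agents, Halpern et al. [2026] obtain envy-freeness with high probability from a deterministic picking mechanism. This does not extend to submodular valuations, where the success probability of every deterministic dominant-strategy mechanism can be at most $1/2$ (Proposition 3.1).

Our main result is a BIC mechanism for arbitrary valuations that is envy-free with probability $1-O(n^2(\log_n m)^2/m)$ (Theorem 4.1). It knows nothing about the priors and uses only the agents' rankings of bundles. When $m\ge n^2$ is polynomial in $n$, its failure probability is within a constant factor of the best possible for any allocation rule, truthful or not.

For $n\ge3$, the mechanism also gives every agent a highly ranked bundle. We determine, up to a constant factor, the worst-case failure probability of giving every agent a bundle from her top $\varepsilon$ fraction, for all $\varepsilon\le m^{-15}$. The optimal order is attained together with BIC and envy-freeness (Theorem 4.2).

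The proof has two parts. First, we show that randomly renamed dense families of bundles rarely conflict. We do so by comparing each family with one in which the agent insists on a few fixed items, which reduces the problem to a birthday calculation. Second, we turn this existence statement into a mechanism in which an agent's chance of receiving a bundle depends only on whether she put it on a shortlist.

Finally, when all agents have random renamings of one known monotone subadditive valuation, we obtain BIC, envy-freeness with high probability, and a constant fraction of the optimal welfare (Theorem 4.7).

### 1.2 Related Work

**Incentives in Fair Division.** Deterministic truthful mechanisms are characterized for two additive agents [Amanatidis et al., 2017], and for more agents under non-bossiness and neutrality [Babaioff and Manaker Morag, 2025]. On random additive instances, Garg et al. [2025] give a truthful-in-expectation mechanism that is envy-free with high probability.

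Closest to our mechanism are the BIC mechanisms of Gkatzelis et al. [2024] for neutral priors and the Ranking algorithm of Halpern et al. [2026]. There, the probability of receiving an *item* depends only on its reported rank. We carry this idea over to bundles. Limiting the length of a shortlist follows the quota idea of Jackson and Sonnenschein [2007]. Testing interim feasibility by a separating hyperplane is standard [Border, 1991; Cai et al., 2012].

**Asymptotic Fair Division.** Dickerson et al. [2014] began the study of envy-freeness on random additive instances. In the random renaming model, Benadè et al. [2024] prove existence for two arbitrary valuations, and for order-consistent valuations when $m=\omega(n^2)$. For $n\ge3$ arbitrary valuations, Manurangsi [2026] bounds the probability of nonexistence by $O(n^2/m^{1/180})$. Both results concern existence alone. Measuring a bundle by its quantile among random bundles also appears in Babichenko et al. [2024].

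## 2 Model

A set $\mathcal M$ of $m=nk$ items is to be divided among $n\ge2$ agents. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $\mathcal M$. Agent $i$ has a valuation $v_i:2^{\mathcal M}\to\mathbb R$. The allocation is *envy-free* if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$.

We reserve the word *bundle* for a set of exactly $k$ items, and write $\mathcal B$ for the set of bundles. An allocation into bundles is *balanced*. A family $F\subseteq\mathcal B$ has *density* $|F|/|\mathcal B|$, and $U(F)$ is the uniform distribution on $F$.

Renaming a valuation $v$ by a permutation $\pi$ of $\mathcal M$ gives the valuation $S\mapsto v(\pi^{-1}S)$. A distribution over valuations is *neutral* if it is invariant under every renaming. The valuations $v_1,\dots,v_n$ are drawn independently from neutral distributions, which may differ across agents.

Divisibility is necessary for envy-freeness, as the valuation $v_i(S)=|S|$ shows. For general $m$, one can set aside $m\bmod n$ fixed items, since the priors remain neutral on the rest.

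A *mechanism* maps reported valuations to a possibly random allocation. A deterministic mechanism is *dominant-strategy incentive compatible* (DSIC) if truthful reporting is optimal whatever the others report. A mechanism is *Bayesian incentive compatible* (BIC) if truthful reporting maximizes each agent's expected value, for each of her valuations, when the others report truthfully. The expectation is over the others' valuations and the mechanism's coins.

A mechanism is an *$\alpha$-approximation to welfare* if its expected value of $\sum_i v_i(A_i)$ is at least $\alpha\,\mathbb E[\max_A\sum_i v_i(A_i)]$.

We write $(a)_d=a(a-1)\cdots(a-d+1)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 DSIC Mechanisms

We first explain why we work with Bayesian incentives.

**Proposition 3.1.** *For two agents and every even $m$, there is a neutral prior over monotone submodular valuations under which every deterministic DSIC mechanism is envy-free with probability at most $1/2$.*

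*Proof.* Let $v(S)=|S|(2m-|S|)+\xi(S)$, where the $\xi(S)$ are independent and uniform on $(0,1)$ for $S\in\mathcal B$, and zero otherwise. The first term has increments at least $1$ and second differences $-2$. Hence $v$ is submodular and strictly prefers larger sets. Restrict the mechanism to such valuations with no ties among bundles.

By DSIC, neither agent can change the number of items she receives by changing her report. The two numbers sum to $m$, so both are constant. If they differ, one agent is always envious.

Otherwise, the mechanism chooses among balanced allocations, and every strict preference order over them can occur. By the theorem of Gibbard [1973] and Satterthwaite [1975], either its range has at most two elements or one agent is a dictator on its range. In the first case, each fixed balanced allocation is envy-free with probability $1/4$. In the second, the allocation is independent of the other agent's valuation, so she is envious with probability $1/2$. ∎

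## 4 BIC Mechanisms

Under Bayesian incentives, no restriction on the valuations is needed.

**Theorem 4.1.** *For every $n\ge2$ and every $m$ divisible by $n$, there is a mechanism that depends only on $n$ and $m$ and uses only rankings of bundles, with the following property. For all independent neutral priors, it is BIC and is envy-free with probability*
$$1-O\!\left(\frac{n^2(\log_n m)^2}{m}\right).$$

If $m=wn^2$ with $w\ge2$, the failure probability is $O((\log w)^2/w)$, which vanishes as $w\to\infty$. For comparison, suppose that each agent values a single random item, as in the birthday example of Benadè et al. [2024]. With probability at least $1-e^{-n(n-1)/2m}$, two agents value the same item and no envy-free allocation exists.

For $n\ge3$, we obtain Theorem 4.1 from a stronger statement.

**Theorem 4.2.** *Let $n\ge3$ divide $m$, and let $N\ge1$ be an integer with $\varepsilon=N/|\mathcal B|\le m^{-15}$. Put $\Delta=n^2(\log_n(1/\varepsilon))^2/m$.*

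1. *There is a mechanism, depending only on $n,m,N$ and using only rankings of bundles, that is BIC for all independent neutral priors. With probability $1-O(\Delta)$, its allocation is envy-free and gives every agent one of her $N$ best bundles.*
2. *There are independent neutral priors under which, with probability $\Omega(\min\{1,\Delta\})$, no allocation gives every agent one of her $N$ best bundles.*

The mechanism extracts a *shortlist* from each report.

- For $n\ge3$, a shortlist is any family of $N$ bundles. The shortlist of a valuation consists of its $N$ best bundles.
- For $n=2$, a shortlist contains exactly one bundle from each complementary pair. The shortlist of a valuation contains the better bundle of each pair.

Ties are broken by an independent, uniformly random order on $\mathcal B$.

A balanced allocation is *clean* for shortlists $L_1,\dots,L_n$ if, for every $i$, we have $A_i\in L_i$ and $A_j\notin L_i$ for all $j\ne i$. An allocation that is clean for the true shortlists is envy-free.

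Choosing an arbitrary clean allocation need not be truthful. An agent's chance of receiving a listed bundle could depend on how it overlaps the rest of her list. We will remove this dependence exactly.

### 4.1 Shortlists Rarely Conflict

We need clean allocations to exist even after most of each shortlist has been deleted. For a sufficiently large absolute constant $C$, let $p=C\Delta$ if $n\ge3$ and $p=C(\log m)^2/m$ if $n=2$.

**Lemma 4.3.** *Let $F_1,\dots,F_n$ be shortlists, and let $E_i\subseteq F_i$ satisfy $|E_i|\ge|F_i|/m$. Let $\pi_1,\dots,\pi_n$ be independent uniform permutations. With probability at least $1-p$, there is an allocation that is clean for $(\pi_iF_i)_i$ and has $A_i\in\pi_iE_i$ for all $i$.*

We count the allocations with $A_i\in\pi_iE_i$ for all $i$. Let $f_i=\frac{|\mathcal B|}{|E_i|}\mathbf 1_{E_i}$, let $A$ be a uniform balanced allocation, and define
$$Z=\mathbb E_A\prod_{i=1}^n f_i(\pi_i^{-1}A_i).$$
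For each fixed $A$, the bundles $\pi_i^{-1}A_i$ are independent and uniform, so $\mathbb EZ=1$. Our main estimate is that $Z$ is concentrated.

**Lemma 4.4.** *Let $E_1,\dots,E_n\subseteq\mathcal B$ have density at least $\gamma>0$.*

1. *Let $n\ge3$ and $\ell=\lceil3\ln((m+1)/\gamma)/\ln(n-1)\rceil$. If $3n^2\ell^2\le m$, then $\operatorname{Var}Z\le6n^2\ell^2/m$.*
2. *If $n=2$ and $\gamma=1/(2m)$, then $\operatorname{Var}Z=O((\log m)^2/m)$.*

For intuition, suppose that each family is a *star*, consisting of all bundles that contain $\ell$ fixed items. Randomly renamed stars are compatible exactly when their fixed items are distinct, which fails with probability of order $n^2\ell^2/m$.

We write $\mathbb EZ^2$ as a polynomial with nonnegative coefficients in the spectral weights of the families. We then show that a star has at least as much weight as any of the families at every level up to $\ell$, and that higher levels contribute little.

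We also need to keep the other agents' bundles off an agent's shortlist.

**Lemma 4.5.** *Let $n\ge3$ and $m\ge4$, and let $F\subseteq\mathcal B$ be nonempty with density at most $m^{-15}$. Draw $S$ uniformly from $F$, and then $S'$ uniformly from the bundles disjoint from $S$. Then $\Pr[S'\in F]\le m^{-2}$.*

Both lemmas are proved in Appendix A.

*Proof of Lemma 4.3.* We may assume $p<1$. For $n=2$, any allocation counted by $Z$ is clean, because the complement of a listed bundle is unlisted. Chebyshev's inequality and Lemma 4.4 give the claim.

For $n\ge3$, apply Lemma 4.4 with $\gamma=\varepsilon/m$. Here $\ell=O(\log_n(1/\varepsilon))$, so $p<1$ implies $3n^2\ell^2\le m$ when $C$ is large. Thus $\Pr[Z\le1/2]=O(\Delta)$.

Let $Z'$ be the contribution to $Z$ from allocations with $A_j\in\pi_iF_i$ for some $j\ne i$. Fix such a pair $(i,j)$, and average over all permutations other than $\pi_i$. The factors of the other agents average to $1$, which leaves $\mathbb E[f_i(S)\mathbf 1_{F_i}(S')]$ for a uniform disjoint pair $(S,S')$.

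Since $f_i\le m\mathbf 1_{F_i}/\varepsilon$, Lemma 4.5 bounds this by $1/m$. Hence $\mathbb EZ'\le n^2/m$ and $\Pr[Z'\ge1/2]\le2n^2/m$. With probability $1-O(\Delta)$ we have $Z>Z'$, and the required allocation exists. ∎

### 4.2 From Existence to Incentives

Set $\eta=p+n/m$. If $\eta\ge1$, the positive guarantees are vacuous and a constant mechanism suffices, so assume $\eta<1$.

**Lemma 4.6.** *For any shortlists $F_1,\dots,F_n$, there is a randomized rule mapping $(\pi_1,\dots,\pi_n)$ to a balanced allocation $A$, with the following properties when the permutations are independent and uniform.*

1. *For each $i$, conditioned on any value of $\pi_i$, the bundle $A_i$ has distribution exactly $(1-\eta)U(\pi_iF_i)+\eta U(\mathcal B)$.*
2. *The allocation is clean for $(\pi_iF_i)_i$ with probability at least $(1-\eta)(1-1/m)$.*

If no such rule existed, a separating hyperplane would assign scores to bundles that witness this. The scores are arbitrary, which is why Lemma 4.3 allows arbitrary subfamilies.

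*Proof.* We first obtain property 1 without conditioning, as a statement about the distribution of $\pi_i^{-1}A_i$.

Associate with each rule the distributions of $\pi_1^{-1}A_1,\dots,\pi_n^{-1}A_n$ and the probability of being clean. These vectors form a polytope. If it contains no vector of the required kind, separation gives functions $g_i:\mathcal B\to\mathbb R$ and a number $\alpha\ge0$ such that
$$(1-\eta)\left[\sum_i\mathbb E_{U(F_i)}g_i+\left(1-\frac1m\right)\alpha\right]>V,\tag{1}$$
where
$$V=\mathbb E_\pi\max_A\left[\sum_i g_i(\pi_i^{-1}A_i)+\alpha\,\mathbf 1\{A\text{ is clean}\}\right].$$
Here we have shifted each $g_i$ to have mean zero under $U(\mathcal B)$, which changes both sides equally.

We bound $V$ from below in two ways. First, give agent $i$ her highest-scoring bundle and divide the rest uniformly at random. Every other agent's score has mean zero, so $V\ge\max g_i\ge0$.

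Second, let $E_i$ consist of the $\lceil|F_i|/m\rceil$ highest-scoring members of $F_i$, and let $t_i=\min_{E_i}g_i$. By Lemma 4.3, the maximum inside $V$ is at least $\sum_it_i+\alpha$ with probability at least $1-p$. It is always nonnegative, as averaging over $A$ shows. Hence $\sum_it_i+\alpha\le V/(1-p)$.

Fewer than a $1/m$ fraction of the members of $F_i$ score above $t_i$. Therefore
$$\mathbb E_{U(F_i)}g_i\le\left(1-\frac1m\right)t_i+\frac1m\max g_i .$$
The left side of (1) is thus at most
$$\left(1-p-\frac nm\right)\left(\frac1{1-p}+\frac nm\right)V\le V,$$
a contradiction.

To obtain the conditional statement, draw another uniform permutation $\sigma$. Run the rule on $(\sigma\pi_1,\dots,\sigma\pi_n)$ and apply $\sigma^{-1}$ to its output. Even conditioned on $\pi_i$, the permutations $\sigma\pi_1,\dots,\sigma\pi_n$ are independent and uniform, so both properties hold. ∎

We can now define the mechanism. In advance, fix one representative of each class of shortlists that are equal up to renaming. For each tuple of representatives, fix a rule from Lemma 4.6. These rules can be found by solving finite linear programs.

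> **Algorithm 1: Shortlist Mechanism**
>
> 1. Compute the shortlist $L_i$ of each reported valuation.
> 2. Let $F_i$ be the representative of $L_i$. Draw $\pi_i$ uniformly among the permutations with $\pi_iF_i=L_i$.
> 3. Run the rule for $(F_1,\dots,F_n)$ on $(\pi_1,\dots,\pi_n)$.

*Proof of Theorems 4.1 and 4.2.* If agent $j$ reports truthfully, neutrality implies that $\pi_j$ is uniform conditioned on $F_j$. This holds independently across agents.

Consider any report of agent $i$ while the others are truthful. Condition on $\pi_i$ and all the representatives. By Lemma 4.6, her bundle has distribution
$$(1-\eta)U(L_i)+\eta U(\mathcal B).$$
Since $\eta$ does not depend on the reports, she maximizes her expected value by maximizing the total value of her shortlist. Her true shortlist does so. Hence the mechanism is BIC.

When all agents are truthful, the allocation is clean with probability at least $1-\eta-1/m$. This proves part 1 of Theorem 4.2, and Theorem 4.1 for $n=2$.

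For Theorem 4.1 with $n\ge3$, we may assume that $m/n^2$ exceeds a large constant. Then $|\mathcal B|\ge2^k\ge2^{\sqrt m}\ge m^{15}$, and we take $N=\lfloor m^{-15}|\mathcal B|\rfloor$.

It remains to prove part 2 of Theorem 4.2. Its hypotheses force $k\ge15$. Let
$$h=\min\{\lfloor\log_{2n}(1/\varepsilon)\rfloor,\lfloor k/2\rfloor\}.$$
Give each agent the valuation $\mathbf 1\{Y_i\subseteq S\}$, for an independent uniform $h$-set $Y_i$. The bundles containing $Y_i$ have density $(k)_h/(m)_h\ge(2n)^{-h}\ge\varepsilon$, so her $N$ best bundles all contain $Y_i$. The sets $Y_i$ are pairwise disjoint with probability at most $\exp(-\binom n2h^2/m)$. Finally, $n^2h^2/m=\Omega(\min\{1,\Delta\})$. ∎

### 4.3 Incorporating Welfare

For arbitrary valuations, envy-freeness can cost almost all of the welfare. For example, suppose that every agent has the valuation $|S|+H\cdot\mathbf 1\{S=\mathcal M\}$ for a huge $H$. This obstacle disappears for a common *subadditive* valuation, meaning that $v(\emptyset)=0$ and $v(S\cup T)\le v(S)+v(T)$.

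**Theorem 4.7.** *Let $n\ge2$ divide $m$, and let the agents' valuations be independent uniform renamings of one monotone subadditive function $v$. There is a BIC mechanism, chosen with knowledge of $v$, that is envy-free with probability at least $1-\delta$ and is a $(1-\delta)/72$-approximation to welfare, where $\delta=O(n^2\log^2m/m)$.*

We have not optimized the constant. The proof chooses between two mechanisms. If every shortlisted bundle is worth a constant fraction of the best bundle, the Shortlist Mechanism already has high welfare. Otherwise, the best bundle is much better than a random one. We then let each agent request a bundle, and show that the part she receives is enough to prevent envy. The details are in Appendix B.

## 5 Discussion

Under independent neutral priors, Bayesian incentive compatibility leaves the worst-case threshold for envy-freeness at $m\approx n^2$, however complex the valuations are. Several questions remain.

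**Computation.** The Shortlist Mechanism reads exponentially long lists and solves an exponentially large linear program. Can its guarantees be obtained with polynomially many comparison queries?

**Dominant Strategies.** Proposition 3.1 concerns deterministic mechanisms for two agents. We do not know whether the same obstacle holds for three or more.

**Efficiency.** Theorem 4.7 uses a common, known valuation. It would be interesting to find one prior-independent mechanism that is BIC, envy-free with high probability, and approximately Pareto optimal for agents with different subadditive valuations.

## A Proofs of Lemmas 4.4 and 4.5

**Preliminaries.** Identify a set with its indicator vector $x$. We use three standard facts about functions on $\mathcal B$, with the inner product given by $U(\mathcal B)$ [Godsil and Meagher, 2016; Filmus and Mossel, 2019].

- **(F1)** The space of functions is an orthogonal sum $V_0\oplus\dots\oplus V_k$ of pairwise nonisomorphic irreducible representations of the symmetric group, with $\dim V_d=\binom md-\binom m{d-1}$. Let $H_d$ be the span of the polynomials $\chi=\prod_{r=1}^d(x_{a_r}-x_{b_r})$, where the $2d$ items are distinct. Restriction to $\mathcal B$ is an isomorphism from $H_d$ to $V_d$.
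- **(F2)** A matrix whose $(S,S')$ entry depends only on $|S\cap S'|$ acts as a scalar on each $V_d$.
- **(F3)** For $\ell\le k$, the matrix with entries $\binom{|S\cap S'|}{\ell}$ acts on $V_d$ as $\binom{k-d}{\ell-d}\binom{m-\ell-d}{k-\ell}$ if $d\le\ell$, and as zero otherwise.

Let $W_f(d)$ be the squared norm of the projection of $f$ onto $V_d$. Let $\lambda_d(t)$ be the eigenvalue on $V_d$ of the operator that averages over the bundles $S'$ with $|S\cap S'|=t$. For any such pair $S,S'$,
$$\varphi_f(t):=\mathbb E_\pi[f(\pi S)f(\pi S')]=\sum_{d=0}^kW_f(d)\lambda_d(t).\tag{2}$$
The kernel $\varphi_f(|S\cap S'|)$ is an average of rank-one operators. Taking traces shows that it acts on $V_d$ as $W_f(d)/\dim V_d$.

We also use the product measure $\mu$ on $\{0,1\}^m$ that includes each item with probability $1/n$. Let $\widetilde W_g(d)$ be the Fourier weight of $g$ at level $d$ under $\mu$. The sharp hypercontractive inequality [O'Donnell, 2014, Chapters 9–10] states that, for $q>2$ and $1/q+1/q'=1$,
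$$\sum_d\rho^{2d}\,\widetilde W_g(d)\le\|g\|_{q'}^2,\qquad\text{where }\rho^2=\frac{\sinh(u/q)}{\sinh(u/q')}\text{ and }u=\ln(n-1).\tag{3}$$
For $n=2$, it holds with $\rho^2=1/(q-1)$.

**Passing to the product measure.** Let $E$ have density at least $\gamma$, and put $K=(m+1)/\gamma$. Since $k$ is a mode of $\mathrm{Bin}(m,1/n)$, we have $\mu(E)\ge1/K$. Define
$$f=\frac{|\mathcal B|}{|E|}\mathbf 1_E\ \text{ on }\mathcal B,\qquad g=\frac{\mathbf 1_E}{\mu(E)}\ \text{ on }\{0,1\}^m .$$
Then $\|f\|_2^2\le1/\gamma$, $\|g\|_2^2\le K$, and $\|g\|_{q'}^2\le K^{2/q}$.

By irreducibility, the squared norms on $H_d$ under $\mu$ and under $U(\mathcal B)$ are proportional. Evaluating both on $\chi$ gives their ratio:
$$r_d=\left(\frac{n-1}{n^2}\right)^d\frac{(m)_{2d}}{(k)_d(m-k)_d}.$$

Let $P\in H_d$ restrict to the projection of $f$ onto $V_d$. Every polynomial in $H_d$ lies entirely at Fourier level $d$ under $\mu$. Hence
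$$W_f(d)=\mathbb E_{U(E)}P=\mathbb E_\mu[gP]\le\sqrt{\widetilde W_g(d)\,r_d\,W_f(d)}.$$

Write $B_d=(m-k)_d/(k)_d$. For $0\le j<k$ we have $(m-2j)/(m-k-j)\le n/(n-1)$, and so $r_d\le B_d(n-1)^{-d}$. We conclude that
$$W_f(d)\le B_d\,(n-1)^{-d}\,\widetilde W_g(d).\tag{4}$$

*Proof of Lemma 4.4, part 1.* Let $L=\ln K/u$, so that $\ell\ge3L$. The hypothesis $3n^2\ell^2\le m$ implies $\ell\le k$ and $n\ell\le m/2$.

**Stars dominate the low levels.** With $f$ and $g$ as above, we claim that
$$\widetilde W_g(d)\le\binom\ell d(n-1)^d\qquad(0\le d\le\ell).\tag{5}$$
The case $d=0$ is trivial. If $d\ge L$, then $\widetilde W_g(d)\le K\le(n-1)^d$.

If $1\le d<L$, apply (3) with $q=3uL/d>3\ln2>2$. We have $\rho^{-2}\le e^uq/(2u)$ and $K^{2/q}=e^{2d/3}$. Therefore
$$\widetilde W_g(d)\le\left(\frac{3e^{2/3}L}{2d}\right)^d(n-1)^d\le\left(\frac\ell d\right)^d(n-1)^d,$$
which proves (5).

Let $\zeta=(k)_\ell/(m)_\ell$. Consider the normalized star $s(S)=\mathbf 1\{Y\subseteq S\}/\zeta$ for a fixed $\ell$-set $Y$. Its kernel is
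$$\varphi_s(t)=\frac1\zeta\cdot\frac{(t)_\ell}{(k)_\ell}.\tag{6}$$
This kernel acts as $1$ on $V_0$. By (F3), $W_s(d)=0$ for $d>\ell$, while for $d\le\ell$,
$$W_s(d)=\dim V_d\cdot\frac{(\ell)_d}{(k)_d}\cdot\frac{(m-k)_d}{(m-\ell)_d}=B_d\binom\ell d\frac{\dim V_d}{\binom{m-\ell}d}.$$
Since $\dim V_d=\binom md\frac{m-2d+1}{m-d+1}$, for $1\le d\le\ell$ the last fraction is at least $\frac{m-2d+1}{m-\ell-d+1}\ge1$. Combining this with (4) and (5) gives
$$W_f(d)\le W_s(d)\qquad(0\le d\le\ell).\tag{7}$$

**Replacing the low levels.** Let $A,A'$ be independent uniform balanced allocations, and let $t_i=|A_i\cap A_i'|$. By (2),
$$\mathbb EZ^2=\mathbb E\prod_i\varphi_{f_i}(t_i)=\sum_{d_1,\dots,d_n}\Big(\prod_iW_{f_i}(d_i)\Big)\,\mathbb E\prod_i\lambda_{d_i}(t_i).$$
Each coefficient $\mathbb E\prod_i\lambda_{d_i}(t_i)$ is nonnegative. Indeed, for unit vectors $h_i\in V_{d_i}$, the same identity shows that it equals $\mathbb E_\pi\big(\mathbb E_A\prod_ih_i(\pi_i^{-1}A_i)\big)^2$.

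We may therefore apply (7) term by term:
$$\mathbb EZ^2\le\mathbb E\prod_i\Big(\varphi_s(t_i)+\sum_{d>\ell}W_{f_i}(d)\lambda_d(t_i)\Big).\tag{8}$$

**Bounding the high levels.** Fix bundles $S,S'$ with $|S\cap S'|=t$, and let $d>\ell$. Choose $d$ disjoint pairs $(a_r,b_r)$ uniformly, with $a_r\in S$ and $b_r\notin S$. The corresponding polynomial satisfies $\chi(S)=1$, so by symmetry $\lambda_d(t)=\mathbb E\chi(S')$.

Bound the absolute values of the first $\ell$ factors of $\chi$ by $x_{a_r}+x_{b_r}$, and those of the others by $1$. This gives
$$|\lambda_d(t)|\le2^\ell\Pr[Y\subseteq S'],$$
where $Y$ contains one uniformly chosen item from each of the first $\ell$ pairs. The distribution of $Y$ depends on $S$, but not on $S'$ or $d$. Similarly, (6) says that $\varphi_s(t)=\zeta^{-1}\Pr[Y_0\subseteq S']$ for a uniform $\ell$-subset $Y_0$ of $S$.

Recall that $\sum_dW_{f_i}(d)\le1/\gamma$. The absolute value of the $i$-th factor in (8) is thus at most
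$$\zeta^{-1}\,\nu_i(\{Y:Y\subseteq A_i'\}),$$
where $\nu_i$ is a nonnegative measure on $\ell$-sets that depends only on $A$ and has total mass $1+2^\ell\zeta/\gamma$.

Since $\zeta\le n^{-\ell}$ and $n/2\ge\sqrt{n-1}$, we have $2^\ell\zeta\le(n-1)^{-\ell/2}\le K^{-3/2}$. The total mass is therefore at most $1+1/m$.

**The birthday calculation.** For any $\ell$-sets $Y_1,\dots,Y_n$, the probability that $Y_i\subseteq A_i'$ for all $i$ is either zero or $((k)_\ell)^n/(m)_{n\ell}$. Hence
$$\mathbb EZ^2\le\left(1+\frac1m\right)^n\frac{((m)_\ell)^n}{(m)_{n\ell}}\le\exp\left(\frac nm+\frac{n^2\ell^2}{m-n\ell}\right)\le\exp\left(\frac{3n^2\ell^2}m\right).$$
The claim follows from $\mathbb EZ=1$ and the inequality $e^y-1\le2y$ on $[0,1]$. ∎

*Proof of Lemma 4.4, part 2.* We may assume that $m$ is large. Complementation acts on $V_d$ as $(-1)^d$, so it preserves the weights. Now $Z$ is the inner product of two independently renamed functions, and the eigenvalue formula after (2) gives
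$$\operatorname{Var}Z=\sum_{d=1}^k\frac{W_{f_1}(d)W_{f_2}(d)}{\dim V_d}.$$
By (4), and by (3) with $q=\ln K$, we have $W_{f_i}(d)\le e^2(\ln K)^d$. Levels $1$ and $2$ therefore contribute $O((\log m)^2/m)$. For $3\le d\le k$ we have $\dim V_d=\Omega(m^3)$, while the numerators sum to at most $\gamma^{-2}=4m^2$. These levels contribute $O(1/m)$. ∎

*Proof of Lemma 4.5.* Let $\gamma$ be the density of $F$, and define $f,g,K$ as above with $E=F$. The probability in question is $\gamma\varphi_f(0)$. The formula $\lambda_d(t)=\mathbb E\chi(S')$ holds for every $d$, and gives $\lambda_d(0)=(-1)^d/B_d$. By (2) and (4),
$$\varphi_f(0)\le\sum_d(n-1)^{-d}\,\widetilde W_g(d).$$

Apply (3) with $q=5/2$. Since $e^{-y}\sinh(y)/y$ is decreasing and $n\ge3$,
$$\rho^2\ge\tfrac23(n-1)^{-1/5}\ge(n-1)^{-1}.$$
Thus $\varphi_f(0)\le K^{4/5}$, and the probability is at most $\gamma^{1/5}(m+1)^{4/5}\le m^{-2}$. ∎

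## B Proof of Theorem 4.7

For $n=2$, an envy-free allocation gives each agent at least $v(\mathcal M)/2$, and the optimal welfare is at most $2v(\mathcal M)$. Theorem 4.1 therefore suffices.

Let $n\ge3$. We may assume $m\ge Cn^2\log^2m$ for a large constant $C$. Set
$$t=\lceil4\log_2m\rceil+1,\qquad N=\lfloor m^{-15}(2n)^{-t}|\mathcal B|\rfloor .$$
Then $t\le k/2$, and $N\ge1$ because $|\mathcal B|\ge n^k$.

Let $\beta$ be the value of the best bundle and $\theta$ the value of the $N$-th best. We use three observations.

- The optimal welfare is at most $2n\beta$, because $v(S)\le\lceil|S|/k\rceil\beta$.
- A uniform bundle has value above $\theta$ with probability at most $m^{-15}$.
- Any set of at most $t$ items has value at most $\theta$, because it lies in at least $(2n)^{-t}|\mathcal B|\ge N$ bundles.

**Case 1: $\theta\ge\beta/36$.** Use Theorem 4.2 with this $N$, for which $\log_n(1/\varepsilon)=O(\log m)$. With probability $1-O(n^2\log^2m/m)$, the allocation is envy-free and has welfare at least $n\beta/36$.

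**Case 2: $\theta<\beta/36$.** Each agent $i$ requests a bundle $R_i$. Every requested item goes to a uniformly random agent who requested it. The remaining items are dealt uniformly at random so that everyone ends with $k$ items.

The mechanism chooses $R_i$ on the agent's behalf. It picks uniformly among the requests that maximize her expected reported value against independent uniform requests. By neutrality, the requests of truthful agents are indeed independent and uniform. Hence the mechanism is BIC.

Fix agent $i$, her valuation $v_i$, and any request $R$. Each $A_j$ has a distribution that is invariant under the permutations preserving $R$. Two random sets with this invariance can be coupled so that the first lies in the second whenever it has no more items than the second both inside and outside $R$. To do so, take initial segments of common random orderings of $R$ and of its complement.

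*The agent receives most of her request.* Each item of $R$ goes to her with probability $1-(1-1/n)^n>0.63$. The numbers of competing requests for the items are negatively associated [Joag-Dev and Proschan, 1983]. The indicators of receiving the items therefore have nonpositive covariances. By Chebyshev's inequality, $|A_i\cap R|\ge0.6k$ with probability $1-O(1/k)$.

Conditioned on any such size, two copies of $A_i\cap R$ can be coupled to cover $R$. By subadditivity, its conditional expected value is at least $v_i(R)/2$. She could request her best bundle, so her optimal request yields
$$\mathbb E\,v_i(A_i)\ge\left(\tfrac12-O(1/k)\right)\beta.\tag{9}$$
This proves the welfare guarantee. From now on, let $R$ be her optimal request.

*The other bundles have low value.* Let $X$ be a uniform set of $3k$ items. It is a union of three uniform bundles, so $v_i(X)\le3\theta$ except with probability $3m^{-15}$. It always has at least $2k$ items outside $R$.

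For $j\ne i$, we have $A_j\cap R\subseteq R_j\cap R$. Since $k/n\ge C\log^2m$, hypergeometric tail bounds give
$$|A_j\cap R|\le2k/n\le|X\cap R|$$
except with probability $O(m^{-3})$. By the coupling above, $v_i(A_j)\le3\theta$ except with probability $O(m^{-3})$. The same bound holds for $v_i(A_i\setminus R)$.

Consequently $\mathbb E\,v_i(A_i)\le v_i(R)+3\theta+O(m^{-3})\beta$. Together with (9), this gives
$$v_i(R)\ge\left(\tfrac{15}{36}-O(1/k)\right)\beta>14\theta .$$

*Her own bundle has higher value.* We use the standard concentration argument for subadditive functions (see Schechtman [2003]). Let $Y$ include each item of $R$ independently with probability $1/2$, and let $\mathcal A=\{T\subseteq R:v_i(T)\le3\theta\}$. The two-point inequality of Talagrand [1995, Theorem 3.1.1] implies
$$\Pr[Y\in\mathcal A]^2\cdot\Pr\Big[\,|Y\setminus(T\cup T')|\ge t\text{ for all }T,T'\in\mathcal A\,\Big]\le2^{-t}.$$

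Either $Y$ or $R\setminus Y$ has value above $7\theta$, so $v_i(Y)>7\theta$ with probability at least $1/2$. Such a set cannot be covered by two members of $\mathcal A$ and at most $t$ further items. Hence $\Pr[Y\in\mathcal A]\le2^{(1-t)/2}\le m^{-2}$.

We can couple $Y$ to lie in $A_i\cap R$ except with probability $O(1/k)$. Thus $v_i(A_i)>3\theta$ except with probability $O(1/k)$. A union bound over agents and pairs of agents shows that the allocation is envy-free with probability $1-O(n^2/m)$. ∎
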